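# Universal Bounds on the Cost of Local Priority Scheduling for Networked LQG Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked control systems (NCS) on a shared link can be scheduled by letting each sensor attach a priority to its packet and forwarding the $q$ highest-priority packets in each sampling period. In this paper, we bound what this architecture loses against the best centralized scheduler with co-designed controllers. We consider decoupled linear plants with independent Gaussian noise and a reliable link with acknowledgments. Performance is the average quadratic cost in excess of that under unrestricted communication.

For $N$ identical NCS, we give explicit local priorities that are within a factor of 368 of the optimum on the same link, for all $N$ and $q$ and for plants of any order, stable or unstable. For different NCS, we obtain a factor of 2600 for every individual NCS, provided that the link is enlarged by at most $(3+\log_2 q)^2$ slots and statically divided into several queues. Static schedules admit no such guarantee. For identical NCS, the worst-case factor of round robin is of order $(q/r)^2$ if $r=N \bmod q$ is positive, although it is at most 50 if $r=0$. The upper bounds rest on a lower bound for arbitrary schedulers that concedes nothing in the transmission rate.

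***Index terms:*** networked control systems; priority scheduling; event-triggered control; performance bounds

## I. Introduction

When several networked control systems (NCS) [2] share a link, only some of their samples can be delivered in time. Which ones should be delivered depends on the plant states, but no single node knows all of these states. A practical scheduler must therefore work with local information.

Carabelli, Blind, Dürr, and Rothermel [1] propose an architecture for this purpose. Each of $N$ sensors computes a priority from its own data, and a stateless queue forwards $q$ packets per sampling period. They derive quadratic priorities from sufficient stability conditions and report a substantial improvement over round robin in an experiment. They also point out that local priorities sacrifice performance against a centralized scheduler, and leave the joint design of scheduler and controllers open. Our question is how much performance this architecture has to sacrifice.

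Error-dependent arbitration goes back at least to the Try-Once-Discard protocol [3], and priorities based on the value of information are developed in [4]. In [5], a price for transmissions enforces a constraint on the average rate. In [6], a centralized receding-horizon scheduler is proposed. The problem is also a restless bandit [7], for which [8], [9] give asymptotically optimal policies. These policies are centralized, and their guarantees concern finite state spaces and $N\to\infty$.

The advantage of state-dependent over periodic sampling has also been investigated. For a scalar integrator, it amounts to a factor of three [10]. In [11], higher-order plants are studied, and a factor of about 3.6 is found numerically for an unstable example. The policies in [12], [13] are guaranteed to do at least as well as a state-independent baseline, which does not bound their distance from the optimum. In [14], it is shown under mild assumptions that event triggering cannot improve the $\ell_2$ gain of optimal periodic control while transmitting less often. Closest to our aim is [15], where a trigger for a single sensor comes within a factor of six of the optimal weighted sum of estimation error and transmission rate.

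However, a guarantee for such a weighted sum does not bound the control cost on a given link. Neither does a guarantee that concedes a constant factor in bandwidth. The cost of an unstable plant grows exponentially with the time between deliveries, so a fixed percentage of the rate can be worth an arbitrarily large factor in cost.

By contrast, we prove a lower bound at the exact transmission rate. It holds for all linear Gaussian plants and covers centralized scheduling, nonlinear controllers, and information conveyed by the absence of a packet. We then construct local priorities that match it up to a universal factor. For identical NCS, they use a single queue and no additional bandwidth. For different NCS, they use several queues and $O(\log^2 q)$ additional slots. We also determine the order of the worst-case loss of static scheduling. Table I collects the results. We are not aware of earlier bounds that are uniform over all plants at a fixed link capacity.

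**Table I.** Excess cost relative to centralized scheduling on $q$ slots, with $r=N\bmod q$.

| NCS | Scheduler | Slots | Worst-case factor |
|---|---|---|---|
| identical | local priorities, one queue | $q$ | $\le 368$ |
| different | local priorities, several queues | $\le q+(3+\log_2q)^2$ | $\le2600$ |
| identical, $r=0$ | round robin | $q$ | $\le50$ |
| identical, $r>0$ | round robin | $q$ | $\Theta((q/r)^2)$ |
| different | best static schedule | $q+s$, where $2\ln q+13\le s\le q/2$ | $\Theta((q/s)^2)$ |

Secs. II and III contain the system model and the problem statement. In Sec. IV, we derive the lower bound. We design the scheduler for identical NCS in Sec. V and extend it to different NCS in Sec. VI. Sec. VII compares it with static scheduling, and Sec. VIII discusses the assumptions and the remaining questions.

## II. System Model

We use the architecture of [1], with process noise and an average cost. Without noise, the predictor below would be exact after one delivery, and scheduling would matter only during a transient.

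### A. Control System Model

The plant of NCS $i\in\{1,\dots,N\}$ is
$$x^i_{k+1}=A^ix^i_k+B^iu^i_k+w^i_k, \tag{1}$$
with a known initial state. The disturbances $w^i_k\sim\mathcal N(0,W^i)$, $W^i\succeq0$, are independent over $i$ and $k$. The cost is
$$J^i=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{k=0}^{n}\begin{bmatrix}x^i_k\\u^i_k\end{bmatrix}^{\!\top}\begin{bmatrix}Q^i&H^i\\H^{i\top}&R^i\end{bmatrix}\begin{bmatrix}x^i_k\\u^i_k\end{bmatrix}. \tag{2}$$
We assume that the weight matrix is positive definite and that $(A^i,B^i)$ is stabilizable. NCS are called *identical* if all these matrices agree. We omit the index $i$ where possible.

Let $P$ be the stabilizing solution of the associated Riccati equation, and put
$$\Lambda=R+B^\top PB,\qquad K=\Lambda^{-1}(B^\top PA+H^\top),\qquad G=\Lambda^{1/2}KA.$$
Let $\theta(i,k)\in\{0,1\}$ indicate whether the packet of NCS $i$ from step $k$ is delivered. All schedulers that we construct are used with the predictive controller from [1],
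$$\hat x_{k+1}=\theta(i,k)Ax_k+\bigl(1-\theta(i,k)\bigr)A\hat x_k+Bu_k,\qquad u_k=-K\hat x_k, \tag{3}$$
where $\hat x_0=x_0$.

### B. Virtual Link Model

The link has $q$ slots, $0<q<N$. This means that $\sum_i\theta(i,k)\le q$, and that a packet forwarded at step $k$ reaches its controller by step $k+1$.

Our benchmark may use this link in a very general way. Let $\mathcal F_k$ be generated by the disturbances of all NCS before step $k$ and by an independent random seed. A policy is *admissible* if

- the indicators $\theta(i,k)$ and the contents of all packets from step $k$ are $\mathcal F_k$-measurable, and
- each input $u^i_{k+1}$ is a measurable function of the seed and of the times and contents of the packets delivered to controller $i$ from steps $0,\dots,k$.

The input $u^i_0$ depends only on the seed. Thus, the scheduler may know the history of all plants, and the packets may carry all of it. A controller, however, observes only its own packets.

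### C. Priority Scheduler Model

Each sensor learns its own past indicators $\theta(i,k)$ from acknowledgments, as proposed in [1]. It therefore knows the error $e^i_k=x^i_k-\hat x^i_k$ and the age $d^i_k\ge1$, which is the number of steps since its last delivery before step $k$. From these it computes a priority $v^i_k$. A queue with $q$ slots forwards the $q$ packets with the largest priorities, breaking ties by index, and drops the others.

A schedule is *static* if the indicators are deterministic and periodic. Round robin is the static schedule that serves the next $q$ NCS in cyclic order at every step. In a *partitioned* priority scheduler, fixed disjoint groups of NCS each have their own queue with a fixed number of slots. The remaining NCS follow a static schedule on the remaining slots.

## III. Problem Statement

We first isolate the part of the cost that is caused by scheduling. Consider an admissible policy with finite costs, and define the $\mathcal F_k$-measurable vector
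$$z_k=\Lambda^{1/2}\bigl(u_{k+1}+K(Ax_k+Bu_k)\bigr).$$
Then $\Lambda^{1/2}(u_{k+1}+Kx_{k+1})=z_k+\Lambda^{1/2}Kw_k$, where $w_k$ is independent of $\mathcal F_k$. By completion of squares, the expected sum in (2) equals
$$nJ_0+\sum_{k<n}\mathbb E\|z_k\|^2-\mathbb E\,x_{n+1}^\top Px_{n+1}+\text{const}, \tag{4}$$
with $J_0=\operatorname{tr}(PW)+\operatorname{tr}(K^\top\Lambda KW)$. We call $\Delta^i=J^i-J^i_0$ the *excess cost* of NCS $i$.

Since the costs are finite and the weights are positive definite, there is a sequence $\mathcal N$ of horizons $n\to\infty$ along which $\sum_i\mathbb E\|x^i_{n+1}\|^2$ is bounded. After passing to a subsequence, the delivery rates converge as well. Hence,
$$\Delta^i\ge\limsup_{n\in\mathcal N}\frac1n\sum_{k<n}\mathbb E\|z^i_k\|^2,\qquad \nu_i:=\lim_{n\in\mathcal N}\frac1n\sum_{k<n}\mathbb E\,\theta(i,k),\qquad\sum_i\nu_i\le q. \tag{5}$$

For the controller (3), we have
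$$z_k=(1-\theta(i,k))Ge_k,\qquad e_{k+1}=(1-\theta(i,k))Ae_k+w_k.$$
If the gaps between deliveries are bounded, then $e_k$ and $x_k$ are bounded in mean square, and $\Delta^i$ is the long-run average of $\mathbb E\|z_k\|^2$. In particular, $J_0$ is the optimal cost when every packet is delivered.

To describe the evolution of $Ge_k$ after a delivery, we define
$$X_t=G\sum_{j<t}A^{t-1-j}w_j,\qquad c(t)=\mathbb E\|X_t\|^2,\qquad C(t)=\sum_{j<t}c(j), \tag{6}$$
where all sums start at zero and $X_0=0$. Under (3), a deterministic gap of length $t$ costs $C(t)$. As $c$ is nondecreasing, so is $C(t)/t$. Therefore,
$$\text{a static schedule with gaps of at most } m \text{ gives }\ \Delta^i\le C(m)/m. \tag{7}$$

For a given $m$, let $F$ be the distribution function of $\|X_m\|^2$, let $F^{-1}$ be its quantile function, and put
$$\ell(\alpha)=\frac1\alpha\int_0^\alpha F^{-1}(t)\,dt,\qquad0<\alpha\le1. \tag{8}$$
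This is the mean of $\|X_m\|^2$ over its smallest outcomes of total probability $\alpha$. In particular, $\ell(1)=c(m)$.

Let $\mathcal D=\sum_i\Delta^i$ be the joint excess cost, and let $\mathcal D^*$ be its infimum over all admissible policies on $q$ slots. Our goal is a priority scheduler whose excess cost is within a plant-independent factor of $\mathcal D^*$. Since $J_0\ge0$, the same factor then applies to the full cost.

## IV. Performance Bound for Arbitrary Schedulers

A state-dependent scheduler can wait longer when the error happens to be small and spend the saved transmissions elsewhere. To limit what it gains in this way, we measure time by
$$\Phi(t)=-\ln\mathbb E\exp\Bigl(-\lambda\sum_{j<t}\|X_j\|^2\Bigr)=\tfrac12\ln\det(I+2\lambda\Sigma_t),$$
where $\lambda>0$ and $\Sigma_t$ is the covariance of $(X_0,\dots,X_{t-1})$. We show that $\Phi$ is convex, so that uneven gaps cannot reduce its average. We then show that the cost of a gap cannot fall far behind $\Phi$, however the gap is chosen.

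### A. Convexity

Introduce auxiliary measurements $y_t=\sqrt{2\lambda}\,X_t+\varepsilon_t$ with independent $\varepsilon_t\sim\mathcal N(0,I)$. The covariance of $(y_0,\dots,y_{t-1})$ is $I+2\lambda\Sigma_t$, so the Schur complement formula gives
$$\Phi(t+1)-\Phi(t)=\tfrac12\ln\det\operatorname{Cov}(y_t\mid y_0,\dots,y_{t-1})\ge0.$$
The sequence $y_{j+1}-\sqrt{2\lambda}\,GA^jw_0$, $j\ge0$, has the same law as $(y_j)_{j\ge0}$ and is independent of $(w_0,y_0)$. Consequently,
$$\operatorname{Cov}(y_{t+1}\mid y_0,\dots,y_t)\succeq\operatorname{Cov}(y_{t+1}\mid w_0,y_0,\dots,y_t)=\operatorname{Cov}(y_t\mid y_0,\dots,y_{t-1}).$$
Thus $\Phi$ is a nondecreasing convex sequence with $\Phi(0)=0$. This is the familiar monotonicity of a Kalman filter started from zero covariance [16].

### B. Cost of a Single Gap

A controller may draw conclusions from the absence of a packet. To account for this, let $\mu=(\mu_j)$ be any deterministic sequence, and put $S^\mu_t=\sum_{j<t}\|X_j-\mu_j\|^2$. For a scalar $Z\sim\mathcal N(0,\sigma)$ and a constant $\zeta$,
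$$\mathbb E\,\mathrm e^{-\lambda(Z-\zeta)^2}=(1+2\lambda\sigma)^{-1/2}\,\mathrm e^{-\lambda\zeta^2/(1+2\lambda\sigma)}.$$
Diagonalizing $\Sigma_t$ therefore yields
$$\mathbb E\,\mathrm e^{-\lambda S^\mu_t}\le\mathrm e^{-\Phi(t)}. \tag{9}$$

We make this bound uniform in $t$ by integrating over the levels of $\Phi$, in the spirit of the method of mixtures [17]. Let $g(\varphi)=\varphi$ for $0\le\varphi\le2$ and $g(\varphi)=2\mathrm e^{\varphi/2-1}$ for $\varphi\ge2$. Then
$$\varphi-2\zeta\le g(\varphi)\,\mathrm e^{-\zeta}\qquad\text{for all }\varphi,\zeta\ge0.$$
This follows from $\mathrm e^{-\zeta}\ge1-\zeta$ if $\varphi\le2$, and from $\mathrm e^{x-1}\ge x$ with $x=\varphi/2-\zeta$ otherwise.

Fix $a\ge0$. Let $t(\varphi)$ be the first $t$ with $\Phi(t)\ge a+\varphi$, and let $\mathcal I$ be the set of $\varphi\ge0$ for which it exists. If $\varphi<(\Phi(t)-a)^+$, then $t(\varphi)\le t$ and hence $S^\mu_{t(\varphi)}\le S^\mu_t$. For every $t$, we obtain
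$$(\Phi(t)-a)^+-2\lambda S^\mu_t\le g\bigl((\Phi(t)-a)^+\bigr)\,\mathrm e^{-\lambda S^\mu_t}\le\int_{\mathcal I}g'(\varphi)\,\mathrm e^{-\lambda S^\mu_{t(\varphi)}}\,d\varphi.$$
The right-hand side does not depend on $t$. By (9), its expectation is at most $\int_0^\infty g'(\varphi)\mathrm e^{-a-\varphi}d\varphi$. Evaluating this integral gives
$$\mathbb E\sup_{t\ge0}\bigl[\psi(t)-2\lambda S^\mu_t\bigr]\le\beta\,\mathrm e^{-a},\qquad\psi(t):=(\Phi(t)-a)^+,\quad\beta:=1+\mathrm e^{-2}. \tag{10}$$

### C. Summation over All Gaps

Now fix an admissible policy with finite costs, an NCS $i$, and a horizon $n$. Divide $\{0,\dots,n-1\}$ into cycles, starting a new one at step $0$ and at each later step with $\theta(i,k)=1$.

Suppose that a cycle starts at $k_0$, which is an $\mathcal F_{k_0}$-measurable event, and let $\tau$ be its length. The inputs $u_{k_0},\dots,u_{k_0+\tau}$ coincide with those that the controller would apply if no packet after step $k_0$ were ever delivered. The latter inputs are $\mathcal F_{k_0}$-measurable. Solving (1) from $k_0$ onwards thus gives
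$$z_{k_0+t}=X'_t-\mu_t,\qquad0\le t<\tau.$$
Here, the sequence $\mu$ is $\mathcal F_{k_0}$-measurable, and $X'$ is formed as in (6) from $w_{k_0},w_{k_0+1},\dots$, so it is independent of $\mathcal F_{k_0}$.

We may therefore apply (10) conditionally on $\mathcal F_{k_0}$. Because of the supremum, it does not matter how $\tau$ is chosen. Summing over $k_0$, we get
$$2\lambda\sum_{k<n}\mathbb E\|z_k\|^2\ge\mathbb E\sum_{\text{cycles}}\bigl(\psi(\tau)-\beta\mathrm e^{-a}\bigr). \tag{11}$$

Extend the convex sequence $\psi$ to the positive reals by linear interpolation. For $T>0$, take a supporting line $\psi(t)\ge\psi(T)+\eta(t-T)$. Setting $t=0$ shows that $\eta T\ge\psi(T)$. The cycle lengths add up to $n$, and their expected number is $\nu_in+o(n)$ along $\mathcal N$. Hence, (5) and (11) give
$$2\lambda\Delta^i\ge\eta-\nu_i\bigl(\eta T-\psi(T)+\beta\mathrm e^{-a}\bigr).$$
This inequality is affine in $(\Delta^i,\nu_i)$, so it also holds for the averages $(\Delta,\nu)$ over any set of identical NCS. The bracket is nonnegative. Whenever $\nu T\le1$, it follows that
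$$2\lambda T\Delta\ge\psi(T)-\beta\mathrm e^{-a}\qquad\text{for all }\lambda>0,\ a\ge0. \tag{12}$$

### D. Choice of Parameters

Let $T=m+f$ with an integer $m\ge1$ and $0\le f<1$, and assume $\nu T\le1$. We use (12) once for the integer part and once for the fractional part.

For the integer part, suppose that $C(m)>0$. Apply (12) with $m$ in place of $T$, with $2\lambda=24/C(m)$, and with $a=1/8$. Since $\det(I+2\lambda\Sigma_m)\ge1+2\lambda C(m)=25$, we have $\Phi(m)\ge\ln5$, and so
$$\frac{24\,m\Delta}{C(m)}\ge\ln5-\tfrac18-\beta\mathrm e^{-1/8}>0.48. \tag{13}$$

For the fractional part, suppose that $f>0$ and $c(m)>0$. Write $\|X_m\|^2=\sum_j\sigma_jZ_j^2$ with $\sigma_j>0$ and independent standard normal $Z_j$. Choose $a=\ln(\beta/f)$, and put $b=a+1$ and $\delta=2T\Delta/f$. We have
$$\psi(T)\ge f\,(\Phi(m+1)-a),\qquad\Phi(m+1)\ge-\ln\mathbb E\,\mathrm e^{-\lambda\|X_m\|^2}.$$
With $\rho_j=(1+2\lambda\sigma_j)^{-1}$, inequality (12) therefore implies
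$$-\tfrac12\sum_j\ln\rho_j\le b+\lambda\delta. \tag{14}$$
The sum $\frac12\sum_j(\rho_j-1-\ln\rho_j)$ is continuous in $\lambda$ and ranges from $0$ to $\infty$. We choose $\lambda$ such that it equals $b$. As $1-\rho_j=2\lambda\sigma_j\rho_j$, inequality (14) becomes
$$\sum_j\sigma_j\rho_j\le\delta.$$

It remains to turn this into a bound on $\ell(\alpha)$. Put $\gamma=\max\{1,\alpha^2\mathrm e^{2b}\}$ and $\rho'_j=\min\{1,\mathrm e\gamma\rho_j\}$. Consider the law under which the $Z_j$ are independent centered Gaussians with variances $\rho'_j$. The logarithm of its density with respect to the original law is at most
$$-\tfrac12\sum_j\ln\rho_j'=\tfrac12\sum_j(-1-\ln\rho_j-\ln\gamma)^+\le\bigl(b-\tfrac12\ln\gamma\bigr)^+\le\ln\frac1\alpha.$$
The first inequality uses $\ln\gamma\ge0$ and $(-1-\ln\rho_j)^+\le\rho_j-1-\ln\rho_j$. Among all laws with density at most $1/\alpha$, the smallest mean of $\|X_m\|^2$ is $\ell(\alpha)$. Hence,
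$$\ell(\alpha)\le\sum_j\sigma_j\rho'_j\le\mathrm e\gamma\delta=\frac{T\Delta}{f}\max\Bigl\{2\mathrm e,\ 2\mathrm e^3\beta^2\frac{\alpha^2}{f^2}\Bigr\}. \tag{15}$$
We have arrived at our first result.

**Theorem 1.** *Let an admissible policy with finite costs be given for the NCS (1)–(2). Take a single NCS or a set of identical ones, and let $\Delta$ and $\nu$ be the averages of their excess costs and of their rates (5). Let $T=m+f$, with an integer $m\ge1$ and $0\le f<1$, satisfy $\nu T\le1$. Then*
$$\frac{C(m)}m\le50\,\Delta. \tag{16}$$
*If $f>0$, then also*
$$\frac fT\,\ell(\alpha)\le\max\Bigl\{6,\ 52\,\frac{\alpha^2}{f^2}\Bigr\}\,\Delta\qquad\text{for all }0<\alpha\le1. \tag{17}$$
□

This follows from (13) and (15), since $2\mathrm e<6$ and $2\mathrm e^3\beta^2<52$. The excluded cases $C(m)=0$ and $c(m)=0$ are trivial, because $\Delta\ge0$.

Note that the derivation uses the link only through the rates. By (7) and (16), no event trigger with rate at most $1/m$ can reduce the excess cost of sampling with integer period $m$ by more than a factor of 50. This holds for every plant of the form (1).

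## V. State-dependent Scheduler for Identical NCS

Thm. 1 suggests that gaps of length $m$ and $m+1$ suffice, provided that the longer gaps go to NCS with small errors. We now let the priority queue make this selection. For later use, we first allow the NCS to differ.

Let $N=mq+r$ with $m\ge1$ and $0\le r\le q$. We choose the priorities
$$v^i_k=d^i_k+F^i\bigl(\|G^ie^i_k\|^2\bigr). \tag{18}$$
If $c^i(m)>0$, then $F^i$ is continuous with values in $[0,1)$. If $c^i(m)=0$, we replace the second term by a private random number that is uniform on $[0,1)$. For identical NCS, $F$ need not be computed: packets are ranked by age, and packets of equal age by the quadratic form $\|Ge_k\|^2$. This form is the immediate cost of dropping the packet, as in the value-of-information approach [4].

We initialize the age counters such that $q$ NCS have each of the ages $1,\dots,m$, and $r$ NCS have age $m+1$. The queue serves the latter $r$, together with $q-r$ of the NCS of age $m$. The same numbers of NCS then have each age at the next step. By induction, every gap has length $m$ or $m+1$, and all NCS are bounded in mean square.

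Consider the $q$ NCS served at some step $k_0$. They compete with one another at step $k_0+m$. Given $\mathcal F_{k_0}$, the second terms of their priorities (18) at that step are independent and uniform on $[0,1)$. The $r$ NCS with the smallest values wait for one more step, and each of them incurs the additional cost $\|G^ie^i_{k_0+m}\|^2$.

Let $U$ be the $(r+1)$-th smallest of $q$ independent uniform variables, with $U=1$ if $r=q$. Given $U$, the $r$ smaller values, taken in random order, are uniform on $[0,U]$. By symmetry, each gap of NCS $i$ thus has conditional mean length $m+r/q$ and conditional mean cost $C^i(m)+(r/q)\,\mathbb E\,\ell^i(U)$. Summing both quantities over the gaps that start before step $n$ gives $n$ and $\sum_{k<n}\mathbb E\|z^i_k\|^2$, respectively, up to bounded terms. Therefore,
$$\Delta^i_{\rm prio}=\frac{C^i(m)+(r/q)\,\mathbb E\,\ell^i(U)}{m+r/q}. \tag{19}$$
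Moreover, for $r\ge1$,
$$\mathbb E\,U^2=\frac{(r+1)(r+2)}{(q+1)(q+2)}\le6\,\frac{r^2}{q^2}. \tag{20}$$
The two terms in (19) are exactly those bounded in Thm. 1, which leads to our main result.

**Theorem 2.** *Let $N$ identical NCS of the form (1)–(2) share a link with $0<q<N$ slots, and write $N=mq+r$ with $0\le r<q$. Then a single queue with the priorities (18) and the controllers (3) keeps all NCS bounded in mean square. Its joint excess cost is*
$$\mathcal D_{\rm prio}=q\,C(m)+r\,\mathbb E\,\ell(U),$$
*and it satisfies*
$$\mathcal D^*\le\mathcal D_{\rm prio}\le368\,\mathcal D^*.$$
□

To verify the upper bound, take any admissible policy with finite joint excess cost $N\Delta$. Its average rate is at most $q/N$, so Thm. 1 applies with $T=N/q$ and $f=r/q$. If $r=0$, then (16) suffices. Otherwise, (16), (17), (19), and (20) give
$$\Delta^i_{\rm prio}\le\Bigl(50+6+52\,\frac{\mathbb E\,U^2}{f^2}\Bigr)\Delta\le368\,\Delta.$$

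In particular, Thm. 2 determines the optimal excess cost of the joint design of scheduler and controllers up to a universal factor. No dynamic program has to be solved.

## VI. State-dependent Scheduler for Different NCS

For different NCS, the desired gaps vary and must be fitted onto the link without lengthening them beyond what Thm. 1 covers. We collect NCS with similar rates into groups, each with its own queue, and serve those left over statically.

### A. Static Slots

A *request with window* $\omega\ge1$ asks for service with gaps of at most $\omega$. The *density* of a set of requests is $\sum1/\omega$. We need a bound of the kind proved by Bar-Noy and Ladner [18]. For completeness, we give a proof with explicit constants, using the merging step that also appears in [19].

**Lemma 1.** *Finitely many requests with integer windows and density $h\le3q$ can be satisfied by a static schedule on at most $h+\ln q+5$ slots.* □

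*Proof.* As long as two windows exceed $6q$, take the two largest, $\omega\ge\omega'$. Replace them by one request with window $\omega'/2$, whose services they use alternately. This raises the density by $1/\omega'-1/\omega$, and afterwards no window exceeds $\omega'$. If a single window above $6q$ remains at the end, reduce it to $6q$. The increments telescope to at most $1/(6q)$.

All non-integer windows now exceed $3q$. Rounding them down raises the density by at most $(h+\frac16)/(3q)$. We are left with integer windows of at most $6q$ and a density below $h+2$.

Now fill the slots one at a time. If $\omega_j$ is the smallest remaining window, slot $j$ serves the $\omega_j$ smallest remaining requests cyclically, or all of them if there are fewer. Every slot but the last carries a density of at least
$$\omega_j/\omega_{j+1}\ge1-\ln(\omega_{j+1}/\omega_j).$$
Summing over $j$ shows that there are at most $h+3+\ln(6q)\le h+\ln q+5$ slots. ∎

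### B. Priority Groups

Let an admissible policy with finite excess costs $\Delta^i$ and rates $\nu_i$ be given. Put $T_i=1/\nu_i$, or $T_i=N$ if $\nu_i=0$. Write $T_i=m_i+f_i$ as in Thm. 1. Then $\sum_i1/T_i\le q+1$.

An NCS with $f_i>0$ is assigned to the class $(m,p)$, where $m=m_i$ and $p\in\{1,2,4,\dots\}$ is determined by
$$\frac1{2p}<f_i\le\frac1p.$$
From each class, we form as many groups of $mp+1$ NCS as possible. Each group receives a queue with $p$ slots and uses the priorities (18). Since $T_i\le m+1/p$, these $p$ slots are no more than the sum of $1/T_i$ over the group.

Sec. V applies to each group with $(q,r)$ replaced by $(p,1)$. By (20), we have $\mathbb E\,U^2\le24f_i^2$. Applying Thm. 1 to NCS $i$ alone, we obtain from (19)
$$\Delta^i_{\rm prio}\le\frac{C^i(m)}m+\frac{2f_i}{T_i}\,\mathbb E\,\ell^i(U)\le\bigl(50+2\,(6+52\cdot24)\bigr)\Delta^i\le2600\,\Delta^i. \tag{21}$$

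Every remaining NCS, including those with $f_i=0$, is served statically with the window $m_i$. By (7) and (16), its excess cost is at most $50\,\Delta^i$. Replacing $T_i$ by $m_i$ raises the density by $f_i/(m_iT_i)$, and we bound the sum of these increments in two parts.

- In a class with $mp>q$, each increment is at most $\nu_i/q$. All such classes together contribute at most $1$.
- In any class, at most $mp$ NCS are left over, and each increment is at most $1/(pm^2)$. The class thus contributes at most $1/m$. All classes with $mp\le q$ together contribute at most $(1+\log_2q)(1+\ln q)$.

The density of the windows is also at most $2q+1\le3q$, because $1/m_i\le2\nu_i$ if $\nu_i>0$ and $1/m_i=1/N$ otherwise. Hence Lemma 1 applies, and the total number of slots is at most
$$(q+1)+1+(1+\log_2q)(1+\ln q)+\ln q+5\le q+(3+\log_2q)^2.$$
This proves the following result.

**Theorem 3.** *Let $N$ NCS of the form (1)–(2), not necessarily identical, be given together with an admissible policy on $q$ slots with finite costs. Then there is a partitioned priority scheduler on at most $q+(3+\log_2q)^2$ slots, with the controllers (3), under which every NCS is bounded in mean square and has at most 2600 times its excess cost under the given policy.* □

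The construction depends on the given policy only through the rates $\nu_i$. To design the scheduler, it therefore suffices to search over rate vectors with $\sum_i\nu_i\le q$, using the explicit costs (7) and (19).

## VII. Evaluation

To assess when the state-dependent term in (18) is needed, we compare our scheduler analytically with static schedules.

### A. Round Robin

Consider identical NCS with $N=mq+r$, $0\le r<q$, and $f=r/q$. Under round robin, all gaps have length $m$ or $m+1$, and a fraction $f$ of them are long. With the controllers (3), this gives
$$\mathcal D_{\rm rr}=q\,C(m)+r\,c(m).$$
By (16), and by (17) with $\alpha=1$, this is at most $50\,\mathcal D^*$ if $r=0$, and at most $(50+52/f^2)\,\mathcal D^*$ otherwise.

For a converse, take a plant with a single input. Then $\|X_m\|^2=c(m)Z^2$ with a standard normal $Z$. The quantile function of $|Z|$ is convex and vanishes at zero, so $F^{-1}(\alpha t)\le\alpha^2F^{-1}(t)$. Integrating over $t\in(0,1)$ gives $\ell(\alpha)\le\alpha^2c(m)$. By (19) and (20),
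$$\mathcal D_{\rm prio}\le q\,C(m)+r\,c(m)\,\mathbb E\,U^2\le q\,C(m)+6f^2\,r\,c(m), \tag{22}$$
which also holds for $r=q$.

For a scalar plant with $B=Q=R=W=1$, $H=0$, and $A\ne0$, we have $c(t)=G^2\sum_{j<t}A^{2j}$ with $G\ne0$. Thus $C(m)/c(m)\to0$ as $A\to\infty$. For $r>0$, the limit inferior of $\mathcal D_{\rm rr}/\mathcal D_{\rm prio}$ is therefore at least $1/(6f^2)$.

If $m=1$, no limit is needed, because $C(1)=0$. For example, take $N=10$ and $q=9$, one of the configurations simulated in [1]. For every single-input plant, (20) and (22) give $\mathcal D_{\rm prio}\le\frac6{110}\,\mathcal D_{\rm rr}$.

### B. Static Schedules with Additional Slots

Since Thm. 3 uses additional slots, we should also grant $s$ additional slots to a static schedule. Let a policy on $q$ slots be given, and define $T_i=m_i+f_i$ as in Sec. VI-B.

An NCS with $f_i<s/(2q)$ receives the window $m_i$. Its excess cost is at most $50\,\Delta^i$, and its density is at most $(1+\frac s{2q})\nu_i$, or $1/N$ if $\nu_i=0$.

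For every other NCS, we choose between the windows $m_i$ and $m_i+1$. First consider the fractional choice with weights $(1-f_i)m_i/T_i$ and $f_i(m_i+1)/T_i$. Its density is $\nu_i$. By Thm. 1, the correspondingly weighted cost bound (7) is
$$\frac{C^i(m_i)+f_i\,c^i(m_i)}{T_i}\le\Bigl(50+208\,\frac{q^2}{s^2}\Bigr)\Delta^i.$$
Now minimize the sum of these cost bounds over all weights, subject to not increasing the total density. This linear program has one constraint besides the bounds on the weights. It therefore has a solution in which at most one NCS is fractional. Giving that NCS its smaller window does not increase the cost and adds at most $1/2$ to the density.

The resulting density is at most $q+s/2+3/2$, and it is at most $3q$ as before. By Lemma 1, $q+s$ slots suffice if $s\ge2\ln q+13$.

Conversely, let $1\le s\le q/2$, and take $N=q+2s$ identical single-input NCS with $c(1)>0$. By (22) with $m=1$ and $r=2s$, our scheduler on $q$ slots has a joint excess cost of at most $48s^3c(1)/q^2$. A static schedule on $q+s$ slots omits at least $s$ NCS at each step $k\ge1$. For each of them, $z_k$ is the sum of $Gw_{k-1}$ and an $\mathcal F_{k-1}$-measurable vector, whichever admissible controller is used. Hence $\mathbb E\|z_k\|^2\ge c(1)$, and (5) gives a joint excess cost of at least $s\,c(1)$. We collect these findings as follows.

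**Theorem 4.** *Consider NCS of the form (1)–(2), and let $0<q<N$.*

1. *For identical NCS, let $r=N\bmod q$. If $r=0$, then $\mathcal D_{\rm rr}\le50\,\mathcal D^*$. If $r>0$, then the supremum of $\mathcal D_{\rm rr}/\mathcal D^*$ over all plants and weights with $\mathcal D^*>0$ lies between $\frac16(q/r)^2$ and $50+52(q/r)^2$.*
2. *For arbitrary NCS, any integer $s\ge2\ln q+13$, and any admissible policy on $q$ slots with finite costs, there is a static schedule on $q+s$ slots whose joint excess cost is at most $50+208(q/s)^2$ times that of the policy.*
3. *For every integer $1\le s\le q/2$, there is a set of identical NCS for which every static schedule on $q+s$ slots has at least $\frac1{48}(q/s)^2$ times the joint excess cost of the scheduler (18) on $q$ slots.* □

With the number of slots in Thm. 3, static scheduling can thus lose a factor of order $q^2/\log^4q$ for large $q$, whereas local priorities lose only a constant.

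## VIII. Summary and Discussion

In this paper, we bounded the loss of local priority scheduling against centralized co-design for linear plants with Gaussian noise. We first derived a lower bound on the excess cost at a given delivery rate. For identical NCS, we matched it within a universal factor on the same link, by ranking packets by age and then by a quadratic form of the error. For different NCS, we matched it with several queues and $O(\log^2q)$ additional slots. We also showed that static schedules cannot achieve either guarantee.

The constants are large, and we do not claim that they are sharp. They show that the loss cannot grow with the order of the plants, their instability, or the size of the system. For a particular plant, other priorities may perform better than (18), which reduces to round robin when $q$ divides $N$. In particular, we make no claim about the quadratic priorities computed in [1].

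For different NCS, we have not shown that a single queue suffices, or that the additional slots can be avoided. Their number is small compared with $q$ only for large links. Whether a universal factor holds for different NCS with one queue and exactly $q$ slots remains open.

The rate-based form of Thm. 1 also bears on the overlapping routes discussed in [1]. Suppose that each NCS has a fixed route which is traversed within one sampling period. We can apply the construction of Sec. VI separately to the NCS of each route, with $q$ replaced by their total rate rounded up to a positive integer, and place their queues at the first hop. The factor of 2600 is unchanged. A link with $q$ slots then needs at most $1+(3+\log_2q)^2$ additional slots for each distinct route that crosses it.

Finally, our analysis relies on several assumptions. The convexity of $\Phi$ and the estimate (15) use Gaussian noise. The priorities require acknowledgments, and the bounded gaps require that forwarded packets are not lost. The lower bound assumes that a controller cannot observe the traffic of other NCS between its own packets, since that traffic could be used for signalling. Relaxing these assumptions is left for future work.
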